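# Online Adversarial MDPs with Off-Policy Feedback from a Learning Colleague

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *off-policy* feedback, a learner is charged for its own policies but sees only the trajectories and rewards of a *colleague*. Existing guarantees for adversarial Markov decision processes need a fixed colleague that covers the comparator, and not knowing its policy then costs a logarithmic factor. We study a colleague that runs an unknown learning algorithm, and we assume no coverage.

We first show that a colleague with optimal worst-case regret can leave the learner with linear regret. We then consider *$\varepsilon$-mean-based* colleagues. These are bandit algorithms that, against every adaptive adversary and over $3T$ episodes, play policies that are on average $\mathcal O(\varepsilon)$-optimal for the past rewards. Suppose that there are $|X|$ states, $L$ layers of at most $N$ state-action pairs, and $T\ge \mathrm{poly}(L,N,1/\varepsilon)$ episodes. We prove that such a colleague is *forced* to cover every comparator. Hence, if the transitions are known and the colleague's policy is revealed after each episode, pessimism attains expected regret $\tilde{\mathcal O}(LT\sqrt{|X|\varepsilon})$, which is optimal in $\varepsilon$ up to logarithms. If the policy is not revealed, the minimax regret is
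$$\Theta\left(LT\min\left\{1,\frac{\ln N}{\ln(1/\varepsilon)}\right\}\right).$$
The upper bound uses neither rewards nor transitions. The lower bound holds for learners that see everything the colleague sees, even when the colleague's own regret is $\tilde{\mathcal O}(L\sqrt{NT})$.

## 1 Introduction

Reinforcement learning often relies on experience gathered by someone else. With stochastic rewards this is the subject of offline RL, where *pessimism* allows one to compete with any policy that the data cover (Jin et al., 2021; Rashidinejad et al., 2021). Gabbianelli et al. (2023) brought the question to adversarial bandits. Anonymous (2023) and Bacchiocchi et al. (2024) extended it to adversarial Markov decision processes (MDPs). In their model, a *colleague* plays a fixed policy in parallel with the learner, and the learner observes only the colleague. They obtain regret of order $\sqrt T$ times a coverage coefficient, whether or not the colleague's policy is known.

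The motivating example of Anonymous (2023) is a department of a company that makes decisions while watching another department. That other department wants to do well too, so it changes its policy in response to the rewards. This suggests a basic question: *can one learn by watching a learner?*

With stationary rewards, a changing behavior policy can often be replaced by its time average (Strehl et al., 2010). With adversarial rewards it cannot, because the policy and the rewards may vary together. Moreover, coverage is no longer a property of a given policy. It has to be derived from the fact that the colleague is learning.

**Original contributions.** We give three answers.

1. *No-regret is not inherited.* A colleague with $\mathcal O(\sqrt T)$ regret against every adversary may be useless to watch (Theorem 3.1). We therefore consider colleagues that approximately best respond to the past, in an averaged version of the mean-based property of Braverman et al. (2018). The guarantee must hold against adaptive adversaries for $3T$ episodes, and $\varepsilon$ denotes its accuracy.

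2. *Mean-based learning forces coverage* (Lemma 4.1). If the transitions are known and the colleague's policy is revealed after each episode, pessimism therefore has per-episode regret of order $\sqrt\varepsilon$ up to logarithms. This order is optimal (Theorems 4.2 and 4.3).

3. *Hiding the policy has an exponential price.* The optimal per-episode regret becomes $L\min\{1,\ln N/\ln(1/\varepsilon)\}$, up to universal constants, for every $N\ge2$ (Theorems 5.1 and 5.2). The lower bound builds nearly optimal bandit algorithms whose observed rewards are independent fair coins.

The table shows the worst-case regret for MDPs of fixed size and $T\ge\mathrm{poly}(1/\varepsilon)$. Here $\mathcal D$ is the coverage coefficient of Anonymous (2023).

| Colleague | Known policy | Unknown policy |
|---|---|---|
| fixed (prior work) | $\mathcal O(\mathcal D\sqrt T)$ | $\tilde{\mathcal O}(\mathcal D\sqrt T)$ |
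| no-regret | $\Theta(T)$ | $\Theta(T)$ |
| $\varepsilon$-mean-based | $\tilde\Theta(T\sqrt\varepsilon)$ | $\Theta(T/\ln(1/\varepsilon))$ |

**Paper structure.** Section 2 defines the problem, and Section 3 treats general no-regret colleagues. Sections 4 and 5 treat mean-based colleagues with known and unknown policy. Section 6 concludes. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Problem Formulation

### 2.1 Adversarial Markov Decision Processes

We consider an episodic loop-free MDP. The finite state space $X$ is split into layers $X_0,\dots,X_L$, where $X_0$ and $X_L$ are singletons. Each non-terminal state $x$ has a finite action set $A(x)$, and the transition function $P$ leads from each layer to the next. The *width* $N$ is the largest number of state-action pairs in a layer. In episode $t$, the pair $(x,a)$ has reward $r_t(x,a)\in[0,1]$. We write $\rho_t:=\sum_{s\le t}r_s$.

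A *colleague* is a bandit algorithm, that is, a function mapping its past trajectories and the rewards along them to a Markov policy $\pi^C_t$. The learner does not know this function. An *adversary* chooses $r_t$, possibly at random, given the colleague's past trajectories. Our lower bounds use only fixed reward sequences.

**Algorithm 1** Learner-Environment Interaction

> **for** $t\in[T]$ **do**
> 1. The adversary chooses $r_t$, the colleague chooses $\pi_t^C$, and the learner chooses $\pi_t$.
> 2. The colleague executes $\pi^C_t$. Both agents observe this trajectory and its rewards.
> 3. In the *known policy* setting only, the learner is now told $\pi_t^C$.
> 4. The learner earns the reward of $\pi_t$, without observing it.

### 2.2 Occupancy Measures

The occupancy measure $q^\pi(x,a)$ is the probability that policy $\pi$ visits $(x,a)$. These measures form a convex polytope $\Delta(P)$. Each $q\in\Delta(P)$ is induced by the policy $q(x,a)/q(x)$, where $q(x):=\sum_a q(x,a)$ (Zimin and Neu, 2013). We write $q_t$, $q_t^C$ and $q^*$ for the occupancy measures of $\pi_t$, $\pi_t^C$ and a comparator $\pi^*$. We let $e_t(x,a)$ be the indicator that the colleague visits $(x,a)$ in episode $t$.

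Our lower bounds use the *chain MDP* $M_{N,L}$. Its initial state has $N$ actions, and each starts a separate deterministic path with no further choices. It has width $N$. Dividing the total reward of each path by $L$ turns it into an $N$-armed bandit.

### 2.3 Cumulative Regret

**Definition 2.1** (Regret). *The expected regret of the learner is*
$$R_T:=\max_{q^*\in\Delta(P)}\mathbb E\sum_{t=1}^T\langle q^*-q_t,r_t\rangle .$$
*The colleague's regret $R_T^C$ is defined with $q_t^C$ in place of $q_t$.*

**Definition 2.2** (Mean-based colleague). *The colleague's gap in episode $t$ is*
$$g_t:=\max_{q\in\Delta(P)}\langle q-q^C_t,\rho_{t-1}\rangle .$$
*The colleague is $\varepsilon$-mean-based if, against every adversary, $\mathbb E\sum_{t=1}^{3T}g_t\le\varepsilon LT^2$.*

Since $g_t\le Lt$, the parameter $\varepsilon$ is a relative error. The horizon $3T$ means that the colleague would remain accurate if play continued. For example, Exp3 (Auer et al., 2002) with uniform exploration rate $\sqrt{N/T}$ has $\varepsilon=\tilde{\mathcal O}((N/T)^{1/4})$ on $M_{N,L}$, as the proof of Lemma E.2 shows.

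## 3 The Failure of No-Regret Guarantees

The learner sees all the data that the colleague sees, so one might expect it to inherit the colleague's regret bound. This is false.

**Theorem 3.1.** *On $M_{2,L}$, for every learner, even in the known policy setting, there are a colleague and a reward sequence such that $R_T\ge LT/4$. The colleague satisfies $R_T^C=\mathcal O(L\sqrt T)$ against every adversary.*

The colleague in the proof holds a forecast of the rewards, and it follows the forecast for as long as the forecast is confirmed. Our other lower bounds also use such forecasts. Some private knowledge is necessary for a separation, since a learner that knew the colleague's algorithm could simulate it.

## 4 Pessimistic Algorithm with Known Policy

### 4.1 Algorithm

Algorithm 2 is a variant of P-REPS (Anonymous, 2023) in which the current occupancy $q_t^C$ replaces the fixed one. Here $D(q\|q')=\sum_{x,a}\big(q\ln(q/q')-q+q'\big)(x,a)$.

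**Algorithm 2** P-REPS with a Learning Colleague

> **Require:** transition function $P$, parameter $\gamma>0$
>
> Let $\tilde q_1$ be uniform on the pairs of each layer.
>
> **for** $t\in[T]$ **do**
> 1. Play the policy induced by $q_t=\arg\min_{q\in\Delta(P)}D(q\|\tilde q_t)$.
> 2. Set $\hat r_t(x,a)=r_t(x,a)e_t(x,a)/(q^C_t(x,a)+\gamma)$.
> 3. Set $\tilde q_{t+1}(x,a)=q_t(x,a)\exp(\gamma\hat r_t(x,a))$.

### 4.2 Regret Upper Bound

Definition 2.2 does not mention exploration. The next lemma shows that it nevertheless implies coverage of every comparator.

**Lemma 4.1** (Forced coverage). *Let the colleague be $\varepsilon$-mean-based, with $\varepsilon\ge1/T$. For every adversary, $q^*\in\Delta(P)$, pair $(x,a)$ and $\theta\ge1/(4T)$,*
$$q^*(x,a)\ \mathbb E\big|\{t\le T: q^C_t(x,a)\le\theta\}\big|\le33\,\varepsilon LT^2\theta .$$

If the colleague neglects a pair, an adversary can change the reward of that pair unnoticed. It can then replay the rewards with their signs reversed, so that the unnoticed change alone decides which policy is best.

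**Theorem 4.2.** *Let the colleague be $\varepsilon$-mean-based, with $1/T\le\varepsilon\le1/|X|$. Against every adversary, Algorithm 2 with $\gamma=1/(T\sqrt{|X|\varepsilon})$ attains*
$$R_T\le LT\sqrt{|X|\varepsilon}\left(\ln N+33+17\ln\frac{|X|}{\varepsilon}\right).$$

### 4.3 Regret Lower Bound

**Theorem 4.3.** *There are universal constants $c,c'>0$ such that the following holds for $0<\varepsilon\le1/2$ and $T\ge c/\varepsilon^4$. On $M_{2,L}$, for every learner in the known policy setting, there are an $\varepsilon$-mean-based colleague and a reward sequence such that*
$$R_T\ge c'\,LT\,\frac{\sqrt\varepsilon}{\ln^2(1/\varepsilon)} .$$

Thus pessimism is optimal in $\varepsilon$ and $T$, up to logarithms. We do not claim that the factor $\sqrt{|X|}$ is optimal.

## 5 Imitation Algorithm with Unknown Policy

For a fixed colleague, an unknown occupancy can be replaced by its empirical mean. For a learning colleague, we show that no estimator can recover the rate of Section 4. An optimal learner may discard the rewards altogether.

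### 5.1 Algorithm

Algorithm 3 copies the colleague's past actions, with weights that decay hyperbolically in their age. All scales of age between $W$ and $T$ thus receive about the same total weight.

**Algorithm 3** Hyperbolic Behavior Cloning

> **Require:** offset $W\ge1$
>
> **for** $t\in[T]$ **do**
> 1. Compute $\hat m_t(x,a)=\sum_{s<t}e_s(x,a)/(t-s+W)$.
> 2. Play $\pi_t(a|x)=\hat m_t(x,a)/\sum_{a'}\hat m_t(x,a')$, or uniformly if the denominator is zero.

### 5.2 Regret Upper Bound

**Theorem 5.1.** *For every colleague and every adversary, Algorithm 3 attains*
$$R_T\le\frac{LT}{\ln\big(1+T/(2W)\big)}\left(\ln N+5+\frac{\mathbb E\sum_{t\le T}g_t}{LTW}+L\sqrt{\frac NW}\right).$$
*In particular, if the colleague is $\varepsilon$-mean-based and $W=\varepsilon T\ge L^2N$, then*
$$R_T\le \frac{LT(\ln N+7)}{\ln\big(1+1/(2\varepsilon)\big)} .$$

The proof has two steps. First, the colleague's *future* policies do well on the current rewards, because they are fitted to them. Second, with hyperbolic weights, copying the past is almost as good as copying the future. The difference between the two is a Hilbert transform of the rewards, which has exponential tails.

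### 5.3 Regret Lower Bound

**Theorem 5.2.** *There are universal constants $c,c'>0$ such that the following holds for $N\ge2$, $0<\varepsilon\le1/2$ and $T\ge cN^2/\varepsilon^4$. On $M_{N,L}$, for every learner in the unknown policy setting, there are an $\varepsilon$-mean-based colleague and a reward sequence such that*
$$R_T\ge c'\,LT\min\left\{1,\frac{\ln N}{\ln(1/\varepsilon)}\right\}.$$
*The colleague satisfies $R^C_T=\mathcal O(L\sqrt{NT}\ln N)$ against every adversary.*

Together with the trivial bound $R_T\le LT$, Theorems 5.1 and 5.2 determine the minimax regret over MDPs of width $N$ and horizon $L$ whenever $T\ge cL^2N^2/\varepsilon^4$.

For instance, fix $N$ and $L$ and take $\varepsilon=(cN^2/T)^{1/4}$. The colleagues of Theorem 5.2 then have regret $\mathcal O(\sqrt T)$. A learner that is told their policies has regret $\tilde{\mathcal O}(T^{7/8})$. Without the policies, the best possible regret is $\Theta(T/\ln T)$.

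## 6 Conclusions and Future Works

We studied off-policy feedback from a colleague that learns. Low regret does not make a colleague worth watching, whereas being mean-based does. In contrast with the fixed case, knowing the colleague's policy matters greatly: it improves the per-episode regret from order $1/\ln(1/\varepsilon)$ to nearly $\sqrt\varepsilon$.

Three questions remain open in the known policy setting. They concern the optimal dependence on $|X|$, the case of unknown transitions, and colleagues whose guarantee ends at episode $T$.

## References

K. Abdel Sadek, M. Bedaywi, R. Gould, and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

Anonymous. Online adversarial MDPs with off-policy feedback and known transitions. Submitted to *EWRL*, 2023.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

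F. Bacchiocchi, F. E. Stradi, M. Papini, A. M. Metelli, and N. Gatti. Online learning with off-policy feedback in adversarial MDPs. *IJCAI*, 2024.

M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

M. Fishelson, N. Golowich, M. Mohri, and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

G. Gabbianelli, G. Neu, and M. Papini. Online learning with off-policy feedback. *ALT*, 2023.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator. *AISTATS*, 2022.

A. Jacq, M. Geist, A. Paiva, and O. Pietquin. Learning from a learner. *ICML*, 2019.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

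C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. *Games Econ. Behav.*, 2018.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies. arXiv:2610.21582, 2026.

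M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.*, 1979.

E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.*, 1959.

A. Strehl, J. Langford, L. Li, and S. Kakade. Learning from logged implicit exploration data. *NeurIPS*, 2010.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A Related Work

**Online Learning with Off-Policy Feedback.** The closest works are Gabbianelli et al. (2023), Anonymous (2023) and Bacchiocchi et al. (2024). All three assume a fixed behavior policy, and their bounds scale with its coverage of the comparator. Algorithm 2 and the first half of the proof of Theorem 4.2 follow them, and rest on the estimator of Neu (2015). The new ingredient in that theorem is Lemma 4.1.

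**Learning from a Learner.** Several works infer a fixed reward function from the actions of a learning agent (Jacq et al., 2019; Guo et al., 2022; Abdel Sadek et al., 2026; Petriconi et al., 2026). In stochastic bandits, Prevost et al. (2026) study transfer from unknown adaptive policies, and Jung et al. (2020) show that an observer can free-ride on the exploration that a good algorithm must perform. Lemma 4.1 is an adversarial counterpart of this forced exploration, which goes back to Lai and Robbins (1985). To our knowledge, the regret of an observer under adversarial rewards has not been characterized before.

**Averaging over Time Scales.** Inverse-logarithmic rates arise from averaging over scales in selective prediction (Drucker, 2013; Qiao and Valiant, 2019), swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024) and calibration (Fishelson et al., 2025). The last work also compares following the leader with being the leader across scales. Li and Tewari (2018) obtain no regret by best responding to a random subsample of the history. All these methods observe the outcomes, whereas Algorithm 3 does not. The tail estimate inside Lemma D.2 is classical (Stein and Weiss, 1959; Zygmund, 1959), and we include its short proof.

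## B No-Regret Colleagues

*Proof of Theorem 3.1.* We use the bandit normalization. Draw $a^*,h_1,\dots,h_T$ independently and uniformly from $\{1,2\}$, and set $r_t(a)=\mathbb 1\{a\in\{a^*,h_t\}\}$.

The colleague plays $h_t$ as long as all its rewards have been $1$, and it runs Exp3 afterwards. Against any adversary, its regret is at most $1+\mathcal O(\sqrt T)$.

On the rewards above it never switches. Hence $\pi_t$ is independent of $(a^*,h_t)$, and the learner earns $3/4$ per episode in expectation. Arm $a^*$ earns $1$. Some realization therefore has regret at least $T/4$. ∎

## C Pessimistic Algorithm with Known Policy

*Proof of Lemma 4.1.* Let $m$ be the number of episodes counted in the statement. Let $q^+$ and $q^-$ be the maximum and minimum of $q(x,a)$ over $\Delta(P)$. If $\theta>1/2$, then $m\le T\le2\varepsilon T^2\theta$. If $q^->\theta$, then $m=0$. So assume $q^-\le\theta\le1/2$, and set $M:=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$.

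Call *marked* the first $M$ episodes $t\le T$ with $q_t^C(x,a)\le\theta$. Their number is $m':=\min\{m,M\}$. An adversary can tell whether $t$ is marked before choosing $r_t$. For $\sigma\in\{0,1\}$, define an adversary $\mathcal A_\sigma$ as follows.

- In episode $t\le T$, it computes the reward $r_t$ that the given adversary would choose. It plays $r_t$, except that $(x,a)$ gets $\sigma$ if $t$ is marked.
- In episode $T+t$, it plays $1-r_t$, except that $(x,a)$ gets $1/2$ if $t$ was marked.
- In the last $T$ episodes, all rewards are zero.

Run the colleague against the given adversary, $\mathcal A_0$ and $\mathcal A_1$, using the same randomness. Let $E$ be the event that, in the first run, $(x,a)$ is not visited in any marked episode. On $E$, the colleague's observations agree in all three runs up to episode $T$. They agree in the last two runs up to episode $3T$.

On $E$, the cumulative reward of $\mathcal A_\sigma$ after episode $2T$ is $T+m'(\sigma-\frac12)$ at $(x,a)$ and $T$ at every other pair. All occupancy measures have the same total mass. So, for $t>2T$, the gaps in the two runs add up to
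$$\frac{m'}2\big(q^+-q^C_t(x,a)\big)+\frac{m'}2\big(q^C_t(x,a)-q^-\big)=\frac{m'}2(q^+-q^-).$$
Gaps are nonnegative, so Definition 2.2 applied to both runs gives
$$(q^+-q^-)\,\mathbb E[m'\mathbb 1_E]\le4\varepsilon LT .$$

A marked episode visits $(x,a)$ with conditional probability at most $\theta$. Hence $\mathbb P(E^c)\le\theta\,\mathbb Em'$, and
$$\mathbb E[m'\mathbb 1_{E^c}]\le M\theta\,\mathbb Em'\le\tfrac12\mathbb Em'.$$
It follows that $(q^+-q^-)\mathbb Em'\le8\varepsilon LT$.

Finally, $m\le m'\max\{1,T/M\}\le4T\theta m'$. Therefore
$$q^+\,\mathbb Em\le32\varepsilon LT^2\theta+q^-T\le33\varepsilon LT^2\theta. \qquad ∎$$

*Proof of Theorem 4.2.* By linearity, we may take $\pi^*$ deterministic, so that $q^*$ is supported on at most $|X|$ pairs. The Pythagorean inequality for Bregman projections gives
$$D(q^*\|q_{t+1})\le D(q^*\|\tilde q_{t+1})=D(q^*\|q_t)-\gamma\langle q^*,\hat r_t\rangle+\langle q_t,\exp(\gamma\hat r_t)-1\rangle,$$
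as well as $D(q^*\|q_1)\le D(q^*\|\tilde q_1)\le L\ln N$.

Fix a pair, and write $p$ for its colleague occupancy and $r$ for its reward. If the pair is visited, then $z:=\gamma\hat r_t=\gamma r/(p+\gamma)$ satisfies $e^z-1\le z/(1-z)\le\gamma r/p$. So the conditional mean of $\exp(\gamma\hat r_t)-1$ is at most $\gamma r$. The conditional mean of $\hat r_t$ is at least $r-\gamma/(p+\gamma)$. Summing over $t$, we obtain
$$R_T\le\frac{L\ln N}{\gamma}+\sum_{x,a}q^*(x,a)\,\mathbb E\sum_{t=1}^T\frac{\gamma}{q^C_t(x,a)+\gamma}.$$

Next, note that
$$\frac{\gamma}{p+\gamma}\le\min\left\{1,\frac\gamma p\right\}=\int_\gamma^\infty\frac{\gamma}{\theta^2}\mathbb 1\{p\le\theta\}\,d\theta .$$
Since $\gamma\ge1/T$, Lemma 4.1 applies to every $\theta\ge\gamma$. With $b:=33\varepsilon LT$, each pair contributes at most
$$T\int_\gamma^\infty\frac\gamma{\theta^2}\min\{1,b\theta\}\,d\theta\le Tb\gamma\left(1+\max\left\{0,\ln\frac1{b\gamma}\right\}\right).$$
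Here $b\gamma=33L\sqrt{\varepsilon/|X|}$, so the maximum is at most $\frac12\ln(|X|/\varepsilon)$. Summing over at most $|X|$ pairs proves the claim. ∎

## D Imitation Algorithm with Unknown Policy

Let $w(d):=1/(d+W)$ and $\Lambda:=\sum_{d=1}^Tw(d)\ge\ln(1+T/(2W))$. With all indices in $[T]$, define
$$\mathrm{Past}:=\sum_{s<t}w(t-s)\langle q^C_s,r_t\rangle,\qquad \mathrm{Future}:=\sum_{s>t}w(s-t)\langle q^C_s,r_t\rangle .$$
Let $\Phi_t:=\max_{q\in\Delta(P)}\langle q,\rho_t\rangle$, with $\Phi_0=0$. The next two lemmas hold for every realization. The first is a weighted form of the be-the-leader lemma (Kalai and Vempala, 2005).

**Lemma D.1.** $\mathrm{Future}\ge\Lambda\Phi_T-LT-\frac1W\sum_{s\le T}g_s$.

*Proof.* Let $\phi_t:=\Phi_t-\Phi_{t-1}\in[0,L]$. For $1\le j<s$,
$$\sum_{t=j}^{s-1}\big(\langle q^C_s,r_t\rangle-\phi_t\big)=-g_s+\big(\Phi_{j-1}-\langle q_s^C,\rho_{j-1}\rangle\big)\ge-g_s .$$
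The weights $w(s-t)$ increase with $t$. So $\sum_{t<s}w(s-t)(\langle q^C_s,r_t\rangle-\phi_t)$ is a nonnegative combination of the sums above, with total coefficient $w(1)\le1/W$. It is therefore at least $-g_s/W$. Sum over $s$, and use
$$\sum_{s>t}w(s-t)\phi_t=\sum_{d=1}^Tw(d)\Phi_{T-d}\ge\sum_{d=1}^Tw(d)(\Phi_T-Ld)\ge\Lambda\Phi_T-LT. \qquad ∎$$

**Lemma D.2.** $\mathrm{Future}-\mathrm{Past}\le LT(\ln N+4)$.

*Proof.* It suffices to bound the contribution $H$ of one layer by $T(\ln N+4)$. Let $v$ range over the pairs of that layer. For real $s,t\in(0,T]$, set
$$f_v(t):=r_{\lceil t\rceil}(v),\qquad J(s,t):=\sum_vq^C_{\lceil s\rceil}(v)f_v(t)\in[0,1].$$

*Passing to an integral.* We have $H=\sum_{s>t}w(s-t)(J(s,t)-J(t,s))$. Let $H'$ be the corresponding integral over $0<t<s<T$. Diagonal unit cells contribute zero to $H'$. On a cell with offset $d\ge1$, convexity places the mean of $w(s-t)$ between $w(d)$ and $\frac12(w(d-1)+w(d+1))$. These differences telescope, so
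$$|H-H'|\le\tfrac T2\big(w(0)-w(1)\big)\le T/4 .$$

*A mixture of conjugate Poisson kernels.* For $d\ne0$,
$$\frac{\operatorname{sign}d}{|d|+W}=\int_0^\infty\frac{d}{d^2+y^2}\,\mu(dy),\qquad \mu(dy):=\frac{2W\,dy}{\pi(W^2+y^2)},$$
and $\mu$ is a probability measure. On the upper half-plane, define the analytic function $F_v(z):=\int_0^Tf_v(t)(z-t)^{-1}dt$. Since $q_s^C$ is a distribution on the layer,
$$H'=\int_0^T\!\!\int_0^T\frac{\operatorname{sign}(s-t)}{|s-t|+W}J(s,t)\,dt\,ds\le\int_0^\infty\!\!\int_0^T\max_v\operatorname{Re}F_v(s+\mathrm iy)\,ds\,\mu(dy).$$

*The tail estimate.* Fix $v$, $y>0$ and $\lambda\ge0$. Because $0\le f_v\le1$, we have $\operatorname{Im}F_v\in[-\pi,0]$. So $\zeta:=\mathrm i\exp(F_v)$ has nonnegative real part. The function
$$h:=\operatorname{Re}\frac{\zeta}{\zeta+e^\lambda}$$
is thus harmonic, with values in $[0,1]$. It satisfies $h\le|\zeta|e^{-\lambda}$ everywhere, and $h\ge1/2$ wherever $\operatorname{Re}F_v\ge\lambda$.

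At $z_0:=T/2+\mathrm i(y+T/2)$,
$$\operatorname{Re}F_v(z_0)\le\int_0^{T/2}\frac{u\,du}{u^2+T^2/4}=\frac{\ln2}2,$$
so $h(z_0)\le\sqrt2e^{-\lambda}$. Poisson's formula expresses $h(z_0)$ as an average of $h(s+\mathrm iy)$ over $s\in\mathbb R$, with density at least $1/(\pi T)$ on $[0,T]$. Hence
$$\big|\{s\in[0,T]:\operatorname{Re}F_v(s+\mathrm iy)\ge\lambda\}\big|\le2\sqrt2\,\pi Te^{-\lambda}\le9Te^{-\lambda}.$$

A union bound over $v$ now gives
$$H'\le T\int_0^\infty\min\{1,9Ne^{-\lambda}\}\,d\lambda=T(\ln(9N)+1).$$
The claim follows from $\ln9+1+\frac14<4$. ∎

*Proof of Theorem 5.1.* Let $m_t:=\sum_{s<t}w(t-s)q^C_s$ and $\Lambda_t:=\sum_{s<t}w(t-s)\le\Lambda$. For $t\ge2$, we have $m_t/\Lambda_t\in\Delta(P)$. Let $Q_t\in[0,L]$ be the action-value function of $\pi_t$ under $r_t$. The performance difference lemma (Kakade and Langford, 2002) states that
$$\langle m_t-\Lambda_tq_t,r_t\rangle=\sum_{x,a}\big(m_t(x,a)-m_t(x)\pi_t(a|x)\big)Q_t(x,a).$$
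This also holds trivially for $t=1$.

At each state, the coefficients of $Q_t$ sum to zero. Since $\hat m_t(x,a)=\hat m_t(x)\pi_t(a|x)$, their absolute values sum to at most $2\sum_a|m_t(x,a)-\hat m_t(x,a)|$. Therefore
$$\Lambda\langle q_t,r_t\rangle\ge\Lambda_t\langle q_t,r_t\rangle\ge\langle m_t,r_t\rangle-L\|m_t-\hat m_t\|_1 .$$

The vectors $e_s-q_s^C$ are martingale differences, and $\sum_{d\ge1}w(d)^2\le1/W$. The variances of the entries of $\hat m_t-m_t$ in one layer thus sum to at most $1/W$. By Cauchy–Schwarz, $\mathbb E\|m_t-\hat m_t\|_1\le L\sqrt{N/W}$.

Sum over $t$, note that $\sum_t\langle m_t,r_t\rangle=\mathrm{Past}$, and apply Lemmas D.1 and D.2:
$$\Lambda R_T\le\Lambda\,\mathbb E\Big[\Phi_T-\sum_t\langle q_t,r_t\rangle\Big]\le LT(\ln N+5)+\frac{\mathbb E\sum_{t\le T}g_t}{W}+L^2T\sqrt{\frac NW}. \qquad ∎$$

## E Lower Bounds

We work with an $N$-armed bandit. To pass to $M_{N,L}$, give every pair on path $a$ the reward of arm $a$, and let the colleague act on path totals divided by $L$. Gaps and regrets are then multiplied by $L$.

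We first build a process whose leaders do not help to predict its increments. We then show how a bandit algorithm can safely follow a forecast. Finally, we combine the two.

### E.1 A Process of Leaders

**Lemma E.1.** *Let $N,n\ge2$ and $\alpha:=\min\{1/2,\ln N/\ln n\}$. There are random vectors $\xi_1,\dots,\xi_n\in\{-1,0,1\}^N$ and nonempty random sets $I_1,\dots,I_{n+1}\subseteq[N]$ with the following properties, where $S_j:=\xi_1+\dots+\xi_j$.*

*(a) For all $j$, $S_j\le0$ coordinatewise and $S_{j-1}(a)=0$ for $a\in I_j$. If $j\le n$ and $I_j=\{a\}$, then $\xi_j(a)=0$.*

*(b) $\sum_{j=1}^n\mathbb E\max_a\mathbb E[\xi_j(a)\mid I_1,\dots,I_j]\le-\alpha n/20$.*

*Proof.* Each arm is either *idle* or on an *excursion*, and all arms start idle. Let $I_j$ be the set of idle arms before step $j$. At step $j$, one uniformly random arm of $I_j$ is *held*: it stays idle and gets increment $0$. Every other arm of $I_j$ starts an excursion.

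An excursion ends after its $k$-th step with probability $(1-\alpha)/k$, independently of everything else. Its length $G$ has the Sibuya (1979) law, with
$$\mathbb Ez^G=1-(1-z)^{1-\alpha}.$$
Run the process forever, and then assign the increments. An excursion of length $G$ gets a single $0$ if $G$ is odd, then $\lfloor G/2\rfloor$ copies of $-1$, and then $\lfloor G/2\rfloor$ copies of $+1$. This gives (a).

*Conditional means.* Condition on $I_1,\dots,I_j$ and on the arms held before step $j$. We use the inequality $1-pu\ge(1-u)^p$ for $p,u\in[0,1]$.

Suppose that an arm is at step $k\ge2$ of an excursion. Its increment is $-1$ if $G\ge2k-1$, and $+1$ otherwise. The first case has probability
$$\prod_{i=k}^{2k-2}\Big(1-\frac{1-\alpha}i\Big)\ge\prod_{i=k}^{2k-2}\Big(1-\frac1i\Big)^{1-\alpha}=2^{\alpha-1}.$$
The mean increment is thus at most $1-2^\alpha\le-\alpha/2$.

The first step of an excursion has mean $-\mathbb P(G\text{ even})=-(1-2^{-\alpha})\le-\alpha/2$. If $|I_j|\ge2$, each idle arm starts an excursion with probability at least $1/2$. So all conditional means are nonpositive, and they are all at most $-\alpha/4$ when $|I_j|\ge2$. These bounds persist when we condition on $I_1,\dots,I_j$ only.

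*The probability that $|I_j|\ge2$.* Exactly $N-1$ excursions run at each step, and each is replaced as soon as it ends. They therefore form $N-1$ independent renewal processes. We have $|I_j|\ge2$ exactly when one of these renews at time $j-1$.

The renewal probabilities $u_i$ have generating function $1/(1-\mathbb Ez^G)=(1-z)^{\alpha-1}$. So $u_0=1$, and for $1\le i\le n$,
$$u_i=\prod_{l=1}^i\Big(1-\frac\alpha l\Big)\ge(1-\alpha)\,i^{-\alpha}\ge\frac1{2N}.$$
Hence $\mathbb P(|I_j|\ge2)\ge1-e^{-(N-1)/(2N)}\ge1/5$, which gives (b). ∎

### E.2 Colleagues that Audit a Forecast

A *script* consists of rewards $\bar r_1,\dots,\bar r_T\in[0,1]^N$ and arms $\bar a_1,\dots,\bar a_T$. Let $\bar\rho_t:=\sum_{s\le t}\bar r_s$ and $\bar g_t:=\max_a\bar\rho_{t-1}(a)-\bar\rho_{t-1}(\bar a_t)$. The script is *$(E_1,E_2)$-good* if
$$\max_a\bar\rho_t(a)-\sum_{s\le t}\bar r_s(\bar a_s)\le E_1\ \text{ for all }t\le T,\qquad\text{and}\qquad\sum_{t\le T}\bar g_t\le E_2T .$$

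**Lemma E.2.** *Let $2\le N\le T/16$ and $\beta\in(0,1]$. For every script, there is a colleague that, on the rewards $\bar r$, plays $\bar a_t$ with probability $1-\beta$ and a uniform arm otherwise, for all $t\le T$. If the script is $(E_1,E_2)$-good, then against every adversary*
$$\frac1T\,\mathbb E\sum_{t\le3T}g_t=\mathcal O\big(E_2+\beta T+N/\beta+N^{1/4}T^{3/4}\ln N\big),$$
$$R^C_T=\mathcal O\big(E_1+\beta T+N/\beta+\sqrt{NT}\ln N\big).$$

*Proof.* The colleague plays as described up to and including episode $\tau$. This is the first episode in which the observed reward contradicts the script, or $T$ if there is none.

Afterwards it runs Exp3 with $\nu:=\sqrt{N/T}$ and $\eta:=\nu/N$, starting from the scores $\hat\rho_\tau:=\bar\rho_\tau$. That is, it plays $\pi_t^C=(1-\nu)p_t+\nu/N$, where $p_t\propto\exp(\eta\hat\rho_{t-1})$. It adds $\hat r_t:=r_te_t/\pi^C_t$ to the scores.

Let $m$ be the number of episodes $t\le\tau$ with $r_t\ne\bar r_t$. Each of them produces a contradiction with conditional probability at least $\beta/N$, and at most one contradiction occurs. So $\mathbb Em\le N/\beta$. Moreover, $\|\rho_t-\bar\rho_t\|_\infty\le m$ for $t\le\tau$.

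*Gaps.* For $t\le\tau$, we have $g_t\le\bar g_t+2m+\beta T$. For $\tau<t\le3T$,
$$g_t\le3\nu T+\frac{\ln N}\eta+2\|\hat\rho_{t-1}-\rho_{t-1}\|_\infty .$$
The last vector is $\bar\rho_\tau-\rho_\tau$ plus a martingale. The increments of this martingale and their conditional variances are at most $N/\nu=\sqrt{NT}$ in each coordinate. By Bernstein's inequality for martingales and a union bound, its expected sup-norm is $\mathcal O(N^{1/4}T^{3/4}\ln N)$. This proves the first bound.

*Regret.* Let $\Psi(\rho):=\eta^{-1}\ln\sum_a\exp(\eta\rho(a))$. For $t>\tau$, we have $\eta\hat r_t\le1$, so
$$\Psi(\hat\rho_t)-\Psi(\hat\rho_{t-1})\le\langle p_t,\hat r_t+\eta\hat r_t^2\rangle .$$
The right-hand side has conditional mean at most $\langle\pi_t^C,r_t\rangle+3\nu$. Hence, for each arm $a$,
$$\mathbb E[\rho_T(a)-m]\le\mathbb E\hat\rho_T(a)\le\mathbb E\Big[\max_{a'}\bar\rho_\tau(a')+\sum_{\tau<t\le T}\langle\pi_t^C,r_t\rangle\Big]+\frac{\ln N}\eta+3\nu T .$$
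Goodness gives $\max_{a'}\bar\rho_\tau(a')\le E_1+m+\beta T+\sum_{t\le\tau}\langle\pi_t^C,r_t\rangle$. The second bound follows. ∎

### E.3 A Random Script

Fix $2\le n\le T$, an amplitude $\kappa\in(0,1]$ and a decoy rate $\beta'\in[0,1/4]$. Draw the process of Lemma E.1. Split the episodes into $n$ blocks of length $B:=\lfloor T/n\rfloor$. Any remaining episodes form block $n+1$, for which $\xi_{n+1}:=0$. Let $j(t)$ be the block of episode $t$.

Given the process, generate the episodes independently as follows, with $j=j(t)$.

1. Draw $b_t$ uniformly from $I_j$, and set
$$\mu_t(a):=\frac12+\frac\kappa4\,\xi_j(a)\cdot\begin{cases}0&a=b_t,\\ |I_j|/(|I_j|-1)&a\in I_j\setminus\{b_t\},\\ 1&a\notin I_j.\end{cases}$$
2. With probability $1-\beta'$, set $\bar a_t:=b_t$ and draw $\bar r_t(a)\sim\mathrm{Ber}(\mu_t(a))$ for each $a$.
3. Otherwise the episode is a *decoy*. Draw $\bar a_t$ uniformly from $[N]$, and draw $\bar r_t(a)\sim\mathrm{Ber}(1-\mu_t(a))$ for each $a$.

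Note that $|\mu_t(a)-\frac12|\le\kappa/2$. Averaging over $b_t$ and using Lemma E.1(a), we get
$$\mathbb E[\bar r_t(a)\mid\text{process}]=\tfrac12+\kappa'\xi_{j(t)}(a),\qquad\kappa':=(1-2\beta')\frac\kappa4\in\Big[\frac\kappa8,\frac\kappa4\Big].\tag{1}$$

*The script is good.* By (1) and Lemma E.1(a), the conditional mean of $\bar\rho_t(a)$ is at most $t/2$. For $a\in I_{j(t)}$, the conditional mean of $\bar\rho_{t-1}(a)$ is at least $(t-1)/2-B/4$. Also, $\bar r_t(\bar a_t)$ has conditional mean at least $(1-\beta')/2$.

Let $U:=2\sqrt{T\ln T}$, and suppose that $N\le T$. Apply Hoeffding's inequality to every $\bar\rho_t(a)$, to every sum $\sum_{s\le t}\bar r_s(\bar a_s)$, and to the number of decoys. With probability at least $1-1/T$, all of them are within $U$ of their conditional means. The script is then good with
$$E_1=2U+\beta'T,\qquad E_2=B/4+3U+\beta'T.\tag{2}$$

*The learner's regret.* Let the adversary play $\bar r$, and let the colleague be the one of Lemma E.2. An arm of $I_{n+1}$ has conditional expected total reward $T/2$. Given the process, $\bar r_t$ is independent of $\pi_t$. So, by (1), the regret averaged over scripts is at least
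$$\kappa'\,\mathbb EY,\qquad\text{where }Y:=-\sum_{t\le T}\langle\pi_t,\xi_{j(t)}\rangle .$$
Scripts that are not good contribute at most $1$ to this average. Whenever $\kappa'\mathbb EY\ge2$, some good script therefore has
$$R_T\ge\kappa'\,\mathbb EY/2.\tag{3}$$

Call the observations *uninformative* if, given the process, they are independent across episodes and their law in episode $t$ depends only on $I_{j(t)}$. In that case, $\pi_t$ and $\xi_{j(t)}$ are independent given $I_1,\dots,I_{j(t)}$. Lemma E.1(b) then yields
$$\mathbb EY\ge B\alpha n/20\ge\alpha T/40.\tag{4}$$

### E.4 Regret Bounds

In both proofs we take $n:=\lceil c_0/\varepsilon\rceil$ for a large universal constant $c_0$. Then $B\le\varepsilon T/c_0$ and
$$\alpha=\Omega\big(\min\{1,\ln N/\ln(1/\varepsilon)\}\big).$$
We next choose $c$ large in terms of $c_0$. The assumed lower bound on $T$ then ensures that $n\le T$ and $N\le T/16$. It also ensures that each of
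$$U,\qquad\sqrt{NT},\qquad N^{1/4}T^{3/4}\ln N,\qquad c_0/\varepsilon$$
is at most $\varepsilon T/c_0$, and that the lower bounds on $\kappa'\mathbb EY$ obtained below exceed $2$.

*Proof of Theorem 5.2.* Take $\kappa:=1$, $\beta:=\sqrt{N/T}$ and $\beta':=\beta/(1+\beta)$. By (2) and Lemma E.2, every good script gives an $\varepsilon$-mean-based colleague with regret $\mathcal O(\sqrt{NT}\ln N)$.

Given the process, episode $t$ is of one of three kinds.

- With probability $\beta'$, it is a decoy. The colleague plays a uniform arm $a$ and receives $\mathrm{Ber}(1-\mu_t(a))$.
- With probability $(1-\beta')\beta=\beta'$, it is not a decoy and the colleague audits. It plays a uniform arm $a$ and receives $\mathrm{Ber}(\mu_t(a))$.
- Otherwise the colleague plays $b_t$ and receives $\mathrm{Ber}(1/2)$.

The first two kinds are equally likely, so the observed reward is a fair coin, independent of the observed arm. The law of that arm depends only on $I_{j(t)}$. The observations are thus uninformative. By (3) and (4), $R_T\ge\alpha T/640$. ∎

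*Proof of Theorem 4.3.* Take $N:=2$, $\beta':=0$, $\beta:=c_0/(\varepsilon T)$ and $\kappa:=\alpha/(160\sqrt{\beta T})$. Then $\beta T=c_0/\varepsilon$ and $N/\beta=2\varepsilon T/c_0$. So every good script again gives an $\varepsilon$-mean-based colleague.

The revealed policy tells the learner $b_t$. The learner also sees the arm played and its reward. Let $\mathbb P$ be the joint law of the process, these observations and the learner's policies. Let $\mathbb Q$ be the law obtained when every observed reward is replaced by a fair coin. Under $\mathbb Q$, the observations are uninformative, so $\mathbb E_{\mathbb Q}Y\ge\alpha T/40$ by (4).

Under $\mathbb P$, the observed reward is biased only when the arm played differs from $b_t$. This has probability at most $\beta$, and the bias is at most $\kappa/2$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\beta\kappa^2$. Since $|Y|\le T$, Pinsker's inequality yields
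$$\mathbb E_{\mathbb P}Y\ge\frac{\alpha T}{40}-2T\kappa\sqrt{\beta T}=\frac{\alpha T}{80}.$$
By (3),
$$R_T=\Omega(\kappa\alpha T)=\Omega\big(T\sqrt\varepsilon/\ln^2(1/\varepsilon)\big). \qquad ∎$$
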